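# The Price of D-Optimal Design for Human Preference Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

D-optimal designs are a popular way to choose which lists of answers to show to annotators. They minimize the largest prediction variance, and are used in the hope of minimizing the largest prediction error. We determine how much this substitution can cost, including the leading constant, for $L$ lists of $K$ items in $d$ dimensions. In the worst case, the D-optimal design needs $(1/2+o(1))\sqrt d$ times as many queries as the best design. For ordinary regression, the factor is $(1+o(1))\sqrt{d/(8\ln d)}$. When the goal is to rank, the factor grows with the list length and reaches order $d$. We also determine the cost at every confidence level, up to universal constants.

## 1 Introduction

Reward models are trained on human judgments, and the budget for these judgments is limited. Mukherjee et al. [1] formalize the problem as learning to rank $L$ lists of $K$ items under a linear reward model. Their algorithm, Dope, queries lists according to a D-optimal design. They justify this with a matrix version of the Kiefer-Wolfowitz theorem [2] and prove a maximum prediction error of $\tilde O(d^2/n)$ after $n$ queries with absolute feedback. They expect Dope to be nearly optimal and leave lower bounds open.

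The Kiefer-Wolfowitz theorem concerns the maximum over lists of an expected error. The error that the agent suffers has the maximum inside the expectation. It depends on correlations between lists and leads to a different criterion, based on Gaussian width [3, 4]. The values of the two criteria are known to differ. We ask how bad the *minimizer* of the first can be for the second.

Our contributions are as follows.

1. We show that if some design has expected maximum prediction error $W/n$, then the D-optimal design has at most $d\sqrt W/n$ (Theorem 1).
2. We find the worst-case ratio between the D-optimal and best designs up to a factor $1+o(1)$, jointly in $d$, $K$, and $L$ (Theorem 2). This is our main result.
3. We find the ratio at every confidence level (Theorem 3). At very high confidence it is of order $\min\{K,d\}$, so lists behave differently from single vectors.
4. We apply these results to Dope under absolute feedback (Section 4) and ranking feedback (Section 5).

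## 2 Setting

**Notation:** The vector $g$ is standard Gaussian. The relations $\lesssim$ and $\asymp$ hide universal constants, which we also denote by $c$ and $C$. We assume $d\ge2$.

**Setup:** Item $j\in[K]$ in list $i\in[L]$ has features $x_{i,j}\in\mathbb R^d$ and mean reward $x_{i,j}^\top\theta_*$. We write $z_{i,j,l}=x_{i,j}-x_{i,l}$. The agent queries $n$ lists and computes an estimate $\hat\theta_n$.

**Feedback model:** We use both models of [1].

(1) Under *absolute feedback*, a query reveals all $K\ge1$ rewards with independent standard Gaussian noise. We set $H_i=\sum_j x_{i,j}x_{i,j}^\top$.

(2) Under *ranking feedback*, a query reveals a Plackett-Luce ordering of $K\ge2$ items. Items are drawn without replacement with probabilities proportional to $\exp(x_{i,j}^\top\theta_*)$. The features and $\theta_*$ lie in the unit ball. With $\bar x_i$ the mean feature vector of the list, we set
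$$H_i=\frac1K\sum_{j<l}z_{i,j,l}z_{i,j,l}^\top=\sum_j(x_{i,j}-\bar x_i)(x_{i,j}-\bar x_i)^\top .$$
In [1], $\theta_*$ is also confined to a hyperplane. We identify that hyperplane with $\mathbb R^d$.

**Designs:** A design is a distribution $\pi$ on the lists for which $V_\pi=\sum_i\pi(i)H_i$ is invertible. We assume that one exists. Dope uses a maximizer $\pi_D$ of $\log\det V_\pi$. Its matrix $V_D$ is unique by strict concavity. Theorem 1 of [1] states that
$$\Gamma(\pi):=\max_i\operatorname{tr}(H_iV_\pi^{-1})\ge d,\quad\text{with equality exactly when }V_\pi=V_D. \tag{1}$$

**Objective:** The error is $F(\hat\theta_n-\theta_*)$, with $F$ as in the table. The prediction error is that of [1], divided by $K$ under ranking feedback. The gap error governs ranking (Section 5.2).

| Error | $F(\theta)$ | $r$ | $a$ | $b$ |
|---|---|---|---|---|
| Prediction, absolute feedback | $\max_i\theta^\top H_i\theta$ | $K$ | $1$ | $1$ |
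| Prediction, ranking feedback | $\max_i\theta^\top H_i\theta$ | $K-1$ | $1$ | $1$ |
| Gap, ranking feedback | $\max_{i,j,l}(z_{i,j,l}^\top\theta)^2$ | $1$ | $2$ | $(K-1)/2$ |

In each row, $F(\theta)=\max_i\max_{B\in\mathcal B_i}\theta^\top B\theta$ for finite families $\mathcal B_i$ of positive semidefinite matrices with
$$\operatorname{rank}B\le r,\qquad B\preceq aH_i,\qquad H_i=b\cdot\operatorname{average}(\mathcal B_i). \tag{2}$$

For $\xi\sim N(0,V_\pi^{-1})$, let $W(\pi)=\mathbb E F(\xi)$, and let $Q_\delta(\pi)$ be the $(1-\delta)$-quantile of $F(\xi)$. Write $W_D=W(\pi_D)$ and $W_*=\inf_\pi W(\pi)$. The *price of D-optimality* is
$$P=\sup\frac{W_D}{W_*},\qquad P_\delta=\sup\frac{Q_\delta(\pi_D)}{\inf_\pi Q_\delta(\pi)},$$
where the suprema are over all collections of at most $L$ lists of $K$ items in $\mathbb R^d$. Errors scale as $1/n$, so these are ratios of query budgets.

The closest works are Katz-Samuels et al. [3], who design experiments by minimizing Gaussian width, and Maiti et al. [4], who prove $W_*\gtrsim d\ln d$ for $K=1$. Together with the usual bounds on $W_D$, this gives $P\lesssim\min\{d,\ln L\}/\ln d$ for $K=1$. We know of no better earlier bound. Appendix C has more detail.

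## 3 The Price of the Matrix Kiefer-Wolfowitz Design

We start with an inequality that holds in every dimension.

**Theorem 1 (Comparison).** For any lists, $W_D\le d\sqrt{aW_*}$. For the prediction error, this implies $P\le\sqrt d$.

The proof is in Appendix A.1. To state the exact price, let $\varphi(y)=y-1-\ln y$ and let $\tau_r\ge1$ solve $\varphi(\tau_r)=2(\ln d)/r$. Then $\tau_r\asymp1+(\ln d)/r$. Define
$$\mu=\frac{d\,\tau_r}{ab},\qquad h_k(L)=k\,(1-L^{-2/k}).$$

**Theorem 2 (Exact price).** Let $d\to\infty$, and let $K$ and $L\ge2d$ depend on $d$ in any way. For the gap error, assume $K=o(d\ln d)$. Then
$$P=(1+o(1))\,\Lambda,\qquad \Lambda=\frac{d}{\min_{k>0}\{k+\mu/h_k(L)\}}.$$

*Proof outline.* The hard instance has $d-k$ lists that cover $d-k$ dimensions, and many lists crowded into the remaining $k$. The D-optimal design gives the crowded lists only a fraction $k/d$ of the budget, although they determine its maximum error.

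For the converse, we assign an effective dimension $k$ to any instance and competing design by an entropy argument. The competitor must pay both for these directions and for the rest of the space, and the two costs add. Appendices A.2 to A.4 give the full proof.

The formula simplifies at both ends. The entries below hold up to a factor $1+o(1)$.

| Error | $\ln L\ll\sqrt\mu$ | $\ln L\gg\sqrt\mu$ |
|---|---|---|
| Any | $2d(\ln L)/\mu$ | $d/(2\sqrt\mu)$ |
| Prediction, $r\ll\ln d$ | $r\ln L/\ln d$ | $\sqrt{rd/(8\ln d)}$ |
| Prediction, $r\gg\ln d$ | $2\ln L$ | $\sqrt d/2$ |
| Gap | $(K-1)\ln L/\ln d$ | $\sqrt{(K-1)d/(8\ln d)}$ |

A polynomial loss in prediction error therefore requires superpolynomially many lists. For the gap error, $2d$ long lists suffice.

The prediction bounds in [1] hold with high probability, so we also give the price for quantiles.

**Theorem 3 (Price at confidence $1-\delta$).** Let $L\ge2d$, $0<\delta\le1/4$, and $t=\ln(1/\delta)$. For all $d$ and $K$,
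$$P_\delta\asymp\frac{d\,(\min\{\sqrt m,\ln L\}+t)}{m},\qquad m=t+\frac d{ab}\Big(1+\frac{\ln(d/\delta)}r\Big).$$

The proof is in Appendix A.5. As $\delta\to0$, the price becomes of order $\min\{K,d\}$. The reason is that (1) controls the trace of each list's covariance, while extreme quantiles depend on its largest eigenvalue.

## 4 Learning with Absolute Feedback

This section relates the price to Dope and then asks what a repair costs.

### 4.1 Maximum Prediction Error Under Absolute Feedback

As in the analysis of [1], suppose that list $i$ is queried exactly $n\pi(i)$ times. The least-squares error then has law $N(0,V_\pi^{-1}/n)$. Hence the maximum prediction error of Dope has mean $W_D/n$ and quantile $Q_\delta(\pi_D)/n$. A standard Bayesian argument identifies the benchmark.

**Proposition 4.** Every algorithm, adaptive or not, has $\sup_{\theta_*\in\mathbb R^d}\mathbb EF(\hat\theta_n-\theta_*)\ge W_*/n$.

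*Proof.* Use the prior $N(0,(\epsilon V_D)^{-1})$. Whatever lists are queried, the posterior is Gaussian with precision $(n+\epsilon)V_{\pi'}$ for some design $\pi'$. By Anderson's inequality, the posterior risk is at least $W(\pi')/(n+\epsilon)\ge W_*/(n+\epsilon)$. Let $\epsilon\to0$. ∎

Rounding the best design attains this bound as $n\to\infty$. Theorem 2 thus gives the largest factor by which any algorithm can improve the worst-case expected error of Dope on a fixed collection of lists.

### 4.2 Repairing the Design

One can mix $\pi_D$ with a minimizer of $W$, as in [4]. Weight $\eta$ on the latter gives $d/\Gamma(\pi)\ge1-\eta$ and $W_*/W(\pi)\ge\eta$. In general, nothing better is possible.

**Proposition 5.** For the prediction error and any $K$, there are lists on which every design satisfies $d/\Gamma(\pi)+W_*/W(\pi)\le1+o(1)$ as $d\to\infty$.

The proof is in Appendix A.6.

## 5 Learning with Ranking Feedback

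In this section, lists are sampled independently from $\pi$ and $\hat\theta_n$ is the maximum-likelihood estimate, as in Dope. The lists are fixed and $n\to\infty$.

### 5.1 Maximum Prediction Error Under Ranking Feedback

**Lemma 6.** The Fisher information of one query satisfies $V_\pi/15\preceq J(\theta)\preceq V_\pi$ on the unit ball. Moreover, $J(0)=c_KV_\pi$, where $c_K$ depends only on $K$.

The proof is in Appendix A.7. The model is smooth and identifiable and has finitely many outcomes. So if $\theta_*=\theta_0+\vartheta/\sqrt n$ with $\|\theta_0\|<1$, then
$$\sqrt n(\hat\theta_n-\theta_*)\to N(0,J(\theta_0)^{-1})\quad\text{in law} \tag{3}$$
by [5, Theorem 5.39] and Le Cam's third lemma.

The limit law of $nF(\hat\theta_n-\theta_*)$ therefore has mean between $W(\pi)$ and $15W(\pi)$, and likewise for quantiles. At $\theta_0=0$, the factor is $1/c_K$ for every design. Our prices thus describe the limiting errors exactly at $\theta_0=0$, and within a factor of $15$ elsewhere.

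### 5.2 Ranking Loss Under Ranking Feedback

The ranking loss of [1] counts misordered pairs. Let $M_n$ be the largest reward gap among them, or zero if there are none. Then $M_n\le\epsilon$ means that no pair with gap above $\epsilon$ contributes to the loss.

**Proposition 7.** Let $F$ be the gap error, and sort all lists by $\hat\theta_n$. Then $M_n^2\le F(\hat\theta_n-\theta_*)$. Conversely, there is a vector $\vartheta$ such that, under $\theta_*=\vartheta/\sqrt n$,
$$\lim_{n\to\infty}\sqrt n\;\mathbb EM_n\ge\sqrt{W(\pi)}/16 .$$

The proof is in Appendix A.8. Up to constants, the price for the gap error is thus the price of ranking to a small tolerance. By Theorem 3 with $\delta=1/4$, it is
$$\Theta\Big(\min\Big\{d,\ \sqrt{\frac{dK}{\ln d}},\ \frac{K\ln L}{\ln d}\Big\}\Big).$$
The competing design is static and does not use $\theta_*$.

## 6 Conclusions

For bounded $K$ and polynomially many lists, the design of Dope is within a constant factor of the best design. In general it is not. It can lose a factor of about $\sqrt d/2$ in expected prediction error and of order $d$ in ranking, and both factors are tight.

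These are worst-case statements and do not conflict with the experiments in [1]. Our statistical statements for ranking feedback are asymptotic in $n$. The leading constant remains open for quantiles, and for the gap error when $K\asymp d\ln d$.

## A Proofs

For a design $\pi$, write $W=W(\pi)$ and let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $V_D^{-1}V_\pi$. By (1) and (2),
$$\sum_j\sigma_j^2\le d,\qquad F(\theta)\le ad\;\theta^\top V_D\theta,\qquad W\ge\max_B\operatorname{tr}(BV_\pi^{-1})\ge d/b. \tag{4}$$
These quantities are invariant under linear changes of coordinates. In A.1 and A.2 we take $V_D=I$ and $V_\pi=\operatorname{diag}(\sigma_j^2)$. Then $W_D=\mathbb EF(g)$ and $W=\mathbb EF(g/\sigma)$, with coordinatewise division. Facts (G1) to (G3) and Lemmas 8 to 10 are in Appendix B.

### A.1 Proof of Theorem 1

For $s>0$, split $g_j=\min\{1,s/\sigma_j\}g_j+(1-s/\sigma_j)_+g_j$. The first vector has covariance at most $s^2V_\pi^{-1}$. Since $1-s/\sigma_j\le\sigma_j/(4s)$, the second has expected squared length at most $d/(16s^2)$. The triangle inequality, (G1), and (4) give
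$$\sqrt{W_D}\le s\sqrt W+\frac{d\sqrt a}{4s}.$$
Minimizing over $s$ yields $W_D\le d\sqrt{aW}$. The second claim follows from $W\ge d$. ∎

### A.2 Upper Bound in Theorem 2

Let $\ell=\ln L$ and $\lambda=\min\{\ell,\sqrt\mu\}$. The assumptions give $\lambda\to\infty$ and $\mu\lesssim d\ln d$.

The function $\psi(y)=y/(1-e^{-y})$ has $\psi(0^+)=1$ and $\psi'\in[1/2,1]$. Since $\mu/h_k(L)=(\mu/2\ell)\,\psi(2\ell/k)$, the minimum defining $\Lambda$ is attained at some $k_*\in[\sqrt{\mu/2},\sqrt\mu]$, and
$$\frac\mu{2\ell}+\sqrt{2\mu}\le\frac d\Lambda\le\frac\mu{2\ell}+2\sqrt\mu. \tag{5}$$
In particular, $\Lambda\asymp d\lambda/\mu$. These facts also give the table in Section 3.

Fix lists and a design with $W_D\ge\Lambda W$, since otherwise there is nothing to prove. Let $R^2=ad$. Lemma 9 with $S=\emptyset$ gives $W\ge(1-o(1))a\mu$. Hence $W_D\gtrsim R^2\lambda$.

**Step 1: Reduction to $L^{1+o(1)}$ vectors.** The seminorm $\max_{B\in\mathcal B_i}(\theta^\top B\theta)^{1/2}$ equals $\max_{y\in Y_i}y^\top\theta$ for a compact set $Y_i$. By (2) and $\operatorname{tr}H_i\le d$, this set lies in the ball of radius $R$, and $\mathbb E\max_{y\in Y_i}y^\top g\le R$.

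Let $\epsilon^2=\sqrt\lambda/\ell$. Choose a maximal $\epsilon R$-separated subset $T_i$ of $Y_i$, and let $T=\bigcup_iT_i$. By (G3), $|T|\le N$, where $\ln N=\ell(1+C/\sqrt\lambda)$.

Let $y'$ be a point of $T_i$ nearest to $y\in Y_i$. The function $\sup_{y\in Y_i}(y-y')^\top g$ is $\epsilon R$-Lipschitz and has mean at most $2R$. By (G2), its maximum over $i$ has mean at most $2R+\epsilon R\sqrt{2\ell}=o(\sqrt{W_D})$. Lemma 8 gives $(\mathbb E\sqrt{F(g)})^2\ge W_D-R^2$. Therefore
$$\mathbb E\max_{y\in T}y^\top g\ge(1-o(1))\sqrt{W_D}. \tag{6}$$

We now apply Lemma 10 to $T$ and use its notation. The left side of (6) is $\sum_j\beta_j$. Also $w\le\sqrt W$, because $T\subseteq\bigcup_iY_i$.

**Step 2: The case $\Lambda\le d^{1/4}$.** Since $d/\sqrt\mu\gg d^{1/4}$, (5) forces $\Lambda=(1+o(1))2d\ell/\mu$. Lemma 10 with $S=[d]$ and the bound $h_k(N)\le2\ln N$ give $W_D\le(2+o(1))ad\ell$. Dividing by $W\ge(1-o(1))a\mu$ proves the claim.

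**Step 3: The case $\Lambda>d^{1/4}$.** Let $S=\{j:\sigma_j>d^{1/16}\}$ and $p=\sum_{j\in S}\sigma_j^2/d$. By (4), $|S|\le d^{7/8}$. The other coordinates contribute little:
$$\sum_{j\notin S}\beta_j\le d^{1/16}w\le d^{-1/16}\sqrt{W_D}.$$
With $h=\beta_S^2/R^2$, (6) gives $W_D\le(1+o(1))adh$.

Let $k=w^2pd/\beta_S^2$. Lemma 10 gives $h\le h_k(N)$. Concavity in $\ln N$ gives $h_k(N)\le(1+o(1))h_k(L)$. The definition of $k$ and Lemma 9 yield, respectively,
$$pW\ge akh,\qquad(1-p)W\ge(1-o(1))a\mu .$$
Adding these, we conclude that
$$\frac{W_D}W\le\frac{(1+o(1))\,d}{k+\mu/h}\le(1+o(1))\Lambda.\qquad∎$$

### A.3 The Hard Lists

Fix an integer $1\le k\le d/2$, let $D=d-k$, and write $\mathbb R^d=\mathbb R^D\oplus\mathbb R^k$.

**Spread lists.** Let $O$ be a $K\times q$ matrix with orthonormal columns, where $q\le D$. Under ranking feedback, the columns must also sum to zero. For $i\in[D]$, the items of list $i$ are the rows of $O$, placed in coordinates $i,\dots,i+q-1$ modulo $D$. Then $H_i$ is the projection onto these coordinates, and $\sum_{i\le D}H_i=qI_D$.

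**Crowded lists.** Let $U\subset\mathbb R^k$ consist of the standard basis and at most $L/2$ other unit vectors. For $u\in U$, take the list $(u/\sqrt2,0,\dots,0,-u/\sqrt2)$, or the single item $u$ if $K=1$. Its matrix is $uu^\top$, and its term in $F(\theta)$ is $a(u^\top\theta)^2$.

There are at most $d+L/2\le L$ lists. Repeated items can be made distinct by a small perturbation, since $V_D$ and the errors are continuous in the features.

The uniform design on the $D$ spread lists and $k$ basis lists has matrix $(q/d)I_D\oplus(1/d)I_k$. It attains equality in (1), so this matrix is $V_D$. With $Z=\max_{u\in U}(u^\top g)^2$ and $h=\mathbb EZ\le k$, we obtain
$$W_D\ge adh. \tag{7}$$

Let $\pi_p$ divide weight $1-p$ evenly among the spread lists and weight $p$ evenly among the basis lists. Under $\pi_p$, the variable $F(\xi)$ has the law of
$$\max\{X/(1-p),\ akZ/p\}, \tag{8}$$
where $X$ is the error of the spread lists under $N(0,(D/q)I_D)$. It remains to choose $O$.

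**Prediction error.** Take $q=\min\{r,D\}$ and any admissible $O$. Then $X/D$ is a maximum of $D$ variables distributed as $\chi_q^2/q$. The ratio $\varphi(y)/y$ increases on $[1,\infty)$. The Chernoff bound thus gives $\mathbb P(\chi_q^2/q>y\tau_q)\le e^{-q\varphi(y\tau_q)/2}\le d^{-y}$ for $y\ge1$. A union bound and integration give
$$\mathbb E(X-d\tau_q)_+\le d\tau_q/\ln d. \tag{9}$$

**Gap error.** For $q\le K-1$, split the items into $q+1$ groups of sizes $n_j\ge\lfloor K/(q+1)\rfloor$. Let the columns of $O$ span the vectors that are constant on groups and sum to zero. Rows in one group coincide, and rows in groups $j\ne l$ have squared distance $1/n_j+1/n_l$. So $X$ is the maximum of at most $N_0=d(q+1)^2$ squared centered Gaussians with variances at most
$$v=\frac{2d}{q\lfloor K/(q+1)\rfloor}.$$
A union bound and integration give
$$\mathbb E(X-2v\ln N_0)_+\le2v. \tag{10}$$

### A.4 Lower Bound in Theorem 2

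Take $k=\lceil k_*\rceil$, so that $k\to\infty$ and $k=o(d)$. For the prediction error, $\tau_q=(1+o(1))\tau_r$, because either $q=r$ or both numbers tend to $1$. For the gap error, take $q=K-1$ if $K\le\ln^2d$, and $q=\lfloor\ln d\rfloor$ otherwise. Then $v=(2+o(1))d/(K-1)$ and $2\ln N_0=(1+o(1))\tau_1$. In both cases, (9) or (10) gives $\mathbb E(X-a\mu)_+=o(a\mu)$.

Draw the extra $\lfloor L/2\rfloor$ vectors of $U$ independently and uniformly from the sphere. Fix $\epsilon\in(0,1)$ and set
$$y_0^2=1-L^{-2(1-\epsilon)/k}\ge(1-\epsilon)h_k(L)/k .$$
Since $h_k(L)\asymp\lambda$, we have $ky_0^2\to\infty$.

One coordinate of a uniform unit vector has density at least $c\sqrt k(1-y^2)^{k/2}$. For fixed $g$, each random vector therefore satisfies $u^\top g\ge(y_0-k^{-1/2})\|g\|$ with probability at least $cL^{\epsilon-1}$. At least one does so with probability $1-o(1)$. Averaging over $g$ and letting $\epsilon\to0$ slowly, we find a set $U$ with $h\ge(1-o(1))h_k(L)$.

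By (G2), $\operatorname{Var}Z\le4h$, so $\mathbb E(Z-h)_+=o(h)$. Taking $p=kh/(\mu+kh)$ in (8) gives
$$W(\pi_p)=a(\mu+kh)\,\mathbb E\max\Big\{\frac X{a\mu},\frac Zh\Big\}\le(1+o(1))\,a(\mu+kh).$$
With (7), we get $W_D/W_*\ge(1-o(1))\,d/(k+\mu/h)\ge(1-o(1))\Lambda$. ∎

### A.5 Proof of Theorem 3

We use the relation $Q_\delta\asymp W+\rho t$ from Lemma 8.

**Upper bound.** Lemma 9 gives $W\gtrsim d\tau_r/b$ for large $d$, and (4) gives the same for bounded $d$. The rank bound in (2) and the last part of (4) give $\rho(\pi)\ge d/(br)$. Hence $Q_\delta(\pi)\gtrsim\max\{W,m-t\}$.

Under $\pi_D$, each $\xi^\top H_i\xi$ is a nonnegative Gaussian quadratic form with mean at most $d$. So $\mathbb E\exp(\xi^\top H_i\xi/(4d))\le\sqrt2$, which implies $W_D\lesssim d\ln L$. Theorem 1 and $\rho(\pi_D)\le ad$ then give
$$Q_\delta(\pi_D)\lesssim d\,(\min\{\sqrt W,\ln L\}+t).$$
This proves the bound when $m\ge2t$. Otherwise, the claimed expression is at least $d/2$. In that case we use $V_\pi\preceq dV_D$, which follows from (4) and gives $P_\delta\le d$.

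**Lower bound.** Use the lists of A.3, with $q=1$ for the gap error, and
$$k=\min\{\lceil m/(\sqrt m+t)\rceil,\ \lfloor\log_2(L/2)\rfloor,\ \lfloor d/2\rfloor\}.$$
Since $m\ge t\ge1$, we have $k(k+t)\le4m$. Since $m/(\sqrt m+t)\ge\sqrt m-t$ and $\sqrt m\lesssim d+t$, we also have $k+t\gtrsim\min\{\sqrt m,\ln L\}+t$.

Let the extra vectors of $U$ be $\{\pm k^{-1/2}\}^k$. Then $h\ge\mathbb E\|g\|_1^2/k\ge k/2$ and $\rho(\pi_D)\ge d$. Thus $Q_\delta(\pi_D)\gtrsim d(k+t)$.

Under $\pi_{1/2}$, the crowded lists contribute $O(k^2+kt)=O(m)$ to $W+\rho t$. The spread lists contribute $O(d\tau_q+dt/q)$ for the prediction error, and $O((d/K)(\ln d+t))$ for the gap error. Both are $O(m)$, the first because $d/q\le d/r+2$. So $Q_\delta(\pi_{1/2})\lesssim m$. ∎

### A.6 Proof of Proposition 5

Use A.3 with $k=\lceil d^{3/4}\rceil$. Take $L$ large enough that $U$ can satisfy $\max_{u\in U}(u^\top\theta)^2\ge(1-o(1))\|\theta\|^2$ on $\mathbb R^k$. Since $\mathbb EX=o(k^2)$, letting $p\to1$ slowly in (8) gives $W_*\le(1+o(1))k^2$.

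Now let any design $\pi$ put total weight $p$ on the crowded lists. The second block $V_2$ of $V_\pi$ has trace $p$, so
$$W(\pi)\ge(1-o(1))\operatorname{tr}V_2^{-1}\ge(1-o(1))k^2/p.$$
The spread lists satisfy $\sum_{i\le D}\pi(i)\operatorname{tr}(H_iV_\pi^{-1})=D$, so $\Gamma(\pi)\ge D/(1-p)$. The two efficiencies are therefore at most $1-p+o(1)$ and $p+o(1)$. ∎

### A.7 Proof of Lemma 6

Fix a list and a direction $\theta'$, and let $u_j=x_{i,j}^\top\theta'$. Let $p_{s,j}$ be the conditional probability of drawing item $j$ at stage $s$, which is zero if it was drawn earlier. The information in direction $\theta'$ is the expected negative second derivative of the log-likelihood, namely $\mathbb E\sum_s\operatorname{Var}_{p_s}(u)$.

We have $\operatorname{Var}_{p_s}(u)\le\sum_jp_{s,j}(u_j-\bar u)^2$ and $\mathbb E\sum_sp_{s,j}=1$. This gives the upper bound.

For the lower bound, write $\operatorname{Var}_{p_s}(u)=\sum_{j<l}p_{s,j}p_{s,l}(u_j-u_l)^2$. While both $j$ and $l$ remain, each has probability at least $e^{-2}/K$, so
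$$p_{s,j}p_{s,l}\ge\frac{e^{-2}}{2K}(p_{s,j}+p_{s,l}).$$
The sum of $p_{s,j}+p_{s,l}$ over these stages has mean $1$, and $e^{-2}/2>1/15$.

At $\theta=0$, all pairs have the same coefficient by symmetry. Averaging over $\pi$ completes the proof. ∎

### A.8 Proof of Proposition 7

If a pair is misordered, the error in its estimated gap is at least its true gap. This proves the first claim.

Let $\Sigma=J(0)^{-1}\succeq V_\pi^{-1}$ and $\xi\sim N(0,\Sigma)$. By (3), the output order converges in law to the order induced by $y=\vartheta+\xi$. There are finitely many orders, so $\sqrt n\,\mathbb EM_n\to\mathbb EM(\vartheta,y)$. Here $M(\vartheta,y)$ is the largest $\vartheta$-gap among pairs misordered by $y$.

Draw $\vartheta\sim N(0,\Sigma/4)$. Then $\vartheta=y/5+e$, where $y/5\sim N(0,\Sigma/20)$ and $e\sim N(0,\Sigma/5)$ are independent. Considering the pair that attains $F(e)$ shows
$$M(y/5+e,y)+M(y/5-e,y)\ge\sqrt{F(e)}-\sqrt{F(y/5)} .$$
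The two terms on the left have the same mean. By Lemma 8,
$$\mathbb EM(\vartheta,y)\ge\frac{\mathbb E\sqrt{F(\xi)}}{2\sqrt{20}}\ge\frac{\sqrt{W(\pi)}}{2\sqrt{60}}>\frac{\sqrt{W(\pi)}}{16}.$$
Some fixed $\vartheta$ attains at least this average. ∎

## B Supporting Lemmas

We use three classical facts.

- **(G1)** Translating a centered Gaussian vector cannot increase the probability of a symmetric convex set [6]. So the mean and quantiles of $F(\xi)$ cannot decrease under a translation or an increase of the covariance.
- **(G2)** For locally Lipschitz $f$, $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$. If $f$ is $s$-Lipschitz, then $f(g)-\mathbb Ef(g)$ is sub-Gaussian with variance proxy $s^2$ [7].
- **(G3)** If $\mathbb E\sup_{y\in Y}y^\top g\le R$, every $\epsilon R$-separated subset of $Y$ has at most $e^{C/\epsilon^2}$ points (Sudakov's inequality [7]).

**Lemma 8.** Let $\xi\sim N(0,V_\pi^{-1})$, $\omega=\mathbb E\sqrt{F(\xi)}$, and $\rho=\rho(\pi)=\max\{F(\theta):\theta^\top V_\pi\theta\le1\}$. Then $W\le\omega^2+\rho\le3\omega^2$. For $\delta\le1/4$, we have $Q_\delta(\pi)\asymp W+\rho\ln(1/\delta)$.

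*Proof.* The variable $\sqrt{F(\xi)}$ is a $\sqrt\rho$-Lipschitz function of $g$. It also dominates the absolute value of a centered Gaussian with variance $\rho$. With (G2), these facts give the first claim, the upper bound on $Q_\delta$, and $Q_\delta\gtrsim\rho\ln(1/\delta)$. Chebyshev's inequality gives $\sqrt{Q_\delta}\ge\omega-\sqrt{2\rho}$, and so $W\lesssim Q_\delta$. ∎

**Lemma 9 (Cost of the remaining directions).** Let $d\to\infty$, let $S\subset[d]$ have size $o(d)$, and let $p=\sum_{j\in S}\sigma_j^2/d$. Uniformly over $K$, lists, and designs,
$$(1-p)W\ge(1-o(1))\,d\tau_r/b=(1-o(1))\,a\mu .$$

*Proof.* Take coordinates with $V_\pi=I$ and $V_D=\operatorname{diag}(\sigma_j^{-2})$. Fix $\epsilon\in(0,1/4)$ and let $d$ be large enough that $|S|\le\epsilon d$.

Let $\Pi$ be an orthogonal projection of rank at least $(1-\epsilon)d$. By Cauchy-Schwarz, (4), and $\sqrt{\Pi_{jj}}\ge\Pi_{jj}$,
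$$\operatorname{tr}(\Pi V_D)\ge\frac{\big(\sum_{j\notin S}\sqrt{\Pi_{jj}}\big)^2}{\sum_{j\notin S}\sigma_j^2}\ge\frac{(1-2\epsilon)^2d}{1-p}.$$
By (2), some $B\in\bigcup_i\mathcal B_i$ then satisfies
$$\operatorname{tr}(\Pi B)\ge v:=\frac{(1-2\epsilon)^2d}{b(1-p)}.$$
Set $y=(1-2\epsilon)\tau_r$. It suffices to prove $W\ge(1-o(1))yv$. If $y\le1$, this follows by taking $\Pi=I$.

Suppose $y>1$, which forces $r=O_\epsilon(\ln d)$. Let $T=\lfloor\epsilon d/r\rfloor$. Choose $B_1,\dots,B_T$ in turn with $\operatorname{tr}(\Pi_sB_s)\ge v$, where $\Pi_s$ projects onto the orthogonal complement of the ranges of $B_1,\dots,B_{s-1}$.

The earlier quadratic forms depend only on $(I-\Pi_s)g$. Conditioning on this vector and using (G1) gives
$$\mathbb P\big(F(g)\le yv\big)\le\prod_{s\le T}\mathbb P\big(g^\top\Pi_sB_s\Pi_sg\le yv\big).$$
Each form on the right is a nonnegative combination of $r$ independent squared Gaussians, with total weight at least $v$. The average over the $r$ cyclic shifts of the weights is at least $v\chi_r^2/r$. By a union bound over the shifts, the form exceeds $yv$ with probability at least $\mathbb P(\chi_r^2/r>y)/r$.

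By Stirling's formula, $\chi_r^2/r$ has density at least $cu^{-1}e^{-r\varphi(u)/2}$ at $u$. On $[y,(1-\epsilon)\tau_r]$ we have $\varphi(u)\le(1-\epsilon)\varphi(\tau_r)$, because $\varphi(u)/u$ increases. Hence $\mathbb P(\chi_r^2/r>y)\ge c_\epsilon d^{\epsilon-1}$. The product is therefore at most $\exp(-c_\epsilon Td^{\epsilon-1}/r)=o(1)$. ∎

**Lemma 10 (Effective dimension).** Let $T$ be a set of at most $N$ vectors of length at most $R$, and let $\sigma_j>0$. Let $y$ be the almost surely unique maximizer of $y^\top g$ over $T$. Define
$$\beta_j=\mathbb E[y_jg_j],\qquad w=\mathbb E\max_{y'\in T}y'^\top(g/\sigma).$$
Then $\beta_j\ge0$ and $\sum_j\beta_j/\sigma_j\le w$. For every $S$ with $\beta_S:=\sum_{j\in S}\beta_j>0$,
$$\beta_S^2\le R^2h_k(N),\qquad\text{where }k=\frac{w^2\sum_{j\in S}\sigma_j^2}{\beta_S^2}.$$

*Proof.* The vector $y$ is the gradient of a convex function of $g$. So $y_j$ is nondecreasing in $g_j$, and $\beta_j\ge0$. Also $\sum_j\beta_j/\sigma_j=\mathbb E[y^\top(g/\sigma)]\le w$. Since $h_k(N)$ increases in $k$, we may remove from $S$ the indices with $\beta_j=0$.

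Let $\hat g=\mathbb E[g\mid y]$, and define $v_j\ge0$ by $\mathbb E(g_j-\hat g_j)^2=e^{-v_j}$. Gaussians maximize entropy for a given variance, so the mutual information satisfies
$$\tfrac12\sum_jv_j\le I(g;y)\le\ln N .$$
By Cauchy-Schwarz, $\beta_j^2=(\mathbb E[y_j\hat g_j])^2\le(1-e^{-v_j})\,\mathbb Ey_j^2$. Hence $v_j>0$ on $S$, and
$$\sum_{j\in S}\frac{\beta_j^2}{1-e^{-v_j}}\le R^2 .$$

Let $G(u)=\prod_{j\in S}u_j^{\beta_j/\beta_S}$ denote the weighted geometric mean, and let $\kappa=\beta_S/G(\beta)$. The weighted AM-GM inequality gives $\sum_{j\in S}u_j\ge\kappa G(u)$ for positive $u$. We apply it to four sums:
$$w\ge\frac{\beta_S}{G(\sigma)},\qquad\sum_{j\in S}\sigma_j^2\ge\kappa G(\sigma)^2,\qquad2\ln N\ge\kappa G(v),\qquad R^2\ge\frac{\beta_S^2}{\kappa\,G(1-e^{-v})}.$$
The first two give $\kappa\le k$.

The function $s\mapsto\ln(1-\exp(-e^s))$ is concave, so $G(1-e^{-v})\le1-e^{-G(v)}$. The last two inequalities then give $\beta_S^2\le R^2h_\kappa(N)\le R^2h_k(N)$. ∎

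## C Related Work

Katz-Samuels et al. [3] show that the optimal values of width and variance objectives can differ by a factor of order $d$. Maiti et al. [4] show that width determines the cost of non-adaptive best-arm identification, and that it can be polynomially smaller than the usual upper bounds. These results compare optimal values or bounds. Ours compare two designs under the same objective. Zhao and Jun [10] also question classical designs in preference learning, because such designs ignore reward gaps. The loss studied here appears without using any gaps or adaptivity.

Several ingredients are borrowed. The greedy selection in Lemma 9 follows Dvoretzky and Rogers [8]. For $K=1$ and $S=\emptyset$, that lemma sharpens the constant in the $d\ln d$ bound of [4]. The information inequality in Lemma 10 and the random vectors in A.4 come from Gaussian rate-distortion theory [9]. Comparisons like Lemma 6 appear in Hajek et al. [11]. The prior in Proposition 7 follows the fixed-design lower bound of [4].
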